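# The Price of Structure in Dynamic Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based generative models carry a source measure to a target along an ODE, and their error bounds are governed by the spatial Lipschitz constant of the velocity field. Many constructions use *structured* fields: optimal transport and diffusion give gradients, while autoregressive and coupling flows give triangular Jacobians. For kinetic energy, the restriction to gradients costs nothing. We prove that for the Lipschitz constant it can cost a power of the dimension, whatever schedule, path and transport map are chosen.

In every large dimension $d$ we construct smooth positive densities on the cube, with the source arbitrarily close to uniform, that are joined by a $1$-Lipschitz field, although every gradient field joining them has Lipschitz constant at least $c\sqrt d$. Flows that switch freely among preconditioned gradient, Hamiltonian and triangular fields can still require $cd^{1/4}$. For coupling flows there is no finite bound, even in fixed dimension. The proof rests on an energy for flows whose range is polynomial, rather than exponential, in the Lipschitz constant, and which controls oscillations with a dimension-free constant.

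**Keywords:** measure transport, flow-based models, gradient fields, triangular maps, lower bounds, compensated compactness

## 1 Introduction

Many methods for sampling and density estimation write a target measure $\nu$ as the image $T_\sharp\mu$ of a source $\mu$. Dynamic methods obtain the map by integrating

$$\tfrac{d}{dt}X_t(x)=v(X_t(x),t),\qquad X_0(x)=x,\qquad t\in[0,1],$$

and setting $T^v:=X_1$. The quantity

$$\Lambda[v]:=\sup_{t}\operatorname{Lip}(v(\cdot,t))$$

controls how hard $v$ is to approximate. Through the Grönwall factor $e^{\Lambda[v]}$, it also bounds the effect of errors in $v$ on the generated distribution.

### 1.1 Challenges and motivations

Tsimpos, Ren, Zech and Marzouk (2025) asked which velocity field is best for a given map, and more broadly for a given pair of measures. For a map with symmetric positive definite Jacobian, they found the time reparameterization of the straight-line interpolation that minimizes $\Lambda$. Their field is a gradient. By Grönwall's inequality, no other field realizing the same map improves on it by more than a factor of two. They proposed matrix-valued schedules and more general paths as the next steps.

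One might expect the search for an optimal path to stay among gradients. Every curve of measures with finite kinetic energy is generated by a gradient field, in a suitable $L^2$ sense, and this field has the least kinetic energy (Benamou and Brenier, 2000; Ambrosio et al., 2008). Other structures appear equally harmless. One triangular map joins any two positive densities on a cube, and coupling flows are universal approximators. This suggests the following question.

*If the schedule, the path and the transport map may all be optimized, can a structured velocity field always be nearly as regular as the best unstructured one?*

Two things make a negative answer difficult. First, flows generate commutators, so a structured flow can reproduce the effect of fields far outside its class. Second, a flow with $\Lambda[v]=K$ can distort lengths by $e^K$. An argument that loses this factor gives at best a lower bound of order $\log d$.

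### 1.2 Our contributions

- We show that gradient fields can require $\Lambda\ge c\sqrt d$ where unstructured fields achieve $\Lambda\le1$. This holds for a prescribed map (Theorem 3) and for a prescribed pair of smooth densities (Theorem 4).
- We assign to each structure a number $r$ of degrees of freedom. In the same theorems we prove the lower bound $c(d/r)^{1/4}$, with arbitrary switching in time allowed. Preconditioned gradient, Hamiltonian and triangular fields have $r=1$. Coupling fields have $r=0$, and then the gap is unbounded.
- We give complementary upper bounds (Theorem 5). With $r$ degrees of freedom a factor $\lceil d/r\rceil$ is achievable, so a dimension-free factor is possible exactly when $r$ is proportional to $d$. With $d$ auxiliary coordinates, gradient fields achieve $C(1+\Lambda)$.

### 1.3 Related work

Chen et al. (2025) design interpolation schedules by a Lipschitz criterion. Kim and Milman (2012) and Stéphanovitch (2026), among others, bound derivatives of diffusion and flow matching velocities for particular classes of targets. These works study specified families of paths, whereas our lower bounds concern all paths.

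Qualitative expressivity is well understood through controllability (Agrachev and Caponigro, 2009) and universality (Teshima et al., 2020). Kong and Chaudhuri (2020) and Koehler et al. (2021) study the depth and conditioning of specific architectures. Linear maps need only a dimension-independent number of coupling layers (Koehler et al., 2021) or positive definite factors (Ballantine, 1968). Dogariu and Bruna (2026) measure velocities in neural network and kernel norms, and exhibit nonlinear shortcuts of the kind that a lower bound must exclude.

We borrow several ideas. Forcing a bounded quantity to grow at successively finer scales is the strategy of Burago and Kleiner (1998) and McMullen (1998) for the prescribed Jacobian equation. We also use their theorem to pass from maps to measures. Plane-wave analysis of differential constraints comes from compensated compactness (Tartar, 1979), lower semicontinuity through minors from Ball (1977), and relaxed controls from Young and Warga (see Warga, 1972). The new ingredients are the dimension-free energy inequality of Theorem 1 and its combination with a high-dimensional estimate on the linearized flow.

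## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge2$ and $\Omega=[0,1]^d$, with interior $\Omega^\circ$. For matrices, $\|\cdot\|$ is the operator norm, $|\cdot|$ is the Frobenius norm, and $a\otimes n=an^{T}$. The standard basis is $e_1,\dots,e_d$. We write $\rightharpoonup$ for weak-$*$ convergence in $L^\infty$, $\operatorname{avg}$ for the average over a finite list, and $W_1$ for the Wasserstein distance. The constants $c,c_0,C$ are positive and absolute.

### 2.2 The cost of a transport

A *velocity field* is a Borel map $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ with $\Lambda[v]<\infty$ and $v(0,\cdot)\in L^1$. For probability measures on $\Omega$, put

$$\Lambda(\mu,\nu):=\inf\{\Lambda[v]:T^v_\sharp\mu=\nu\}.$$

### 2.3 Structures

**Definition.** A *structure* is a nonempty compact set $\mathfrak A$ of linear maps $\mathbb R^{d\times d}\to\mathbb R^{d\times d}$. A velocity field is *$\mathfrak A$-structured* if there is a Borel map $t\mapsto\mathcal A_t\in\mathfrak A$ such that, for almost every $t$, the matrix $\mathcal A_t(\nabla v(\cdot,t))$ is almost everywhere constant on $X_t(\Omega)$.

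The structure has *at most $r$ degrees of freedom* if for each $\mathcal A\in\mathfrak A$ there is a unit vector $\xi$ with

$$\dim\{\beta\in\mathbb R^d:\mathcal A(\beta\otimes\xi)=0\}\le r. \tag{1}$$

Condition (1) says that some minor, a polynomial in $\xi$, is nonzero. It therefore holds for almost every $\xi$. Thus $r$ bounds the number of directions in which a generic plane wave may move mass.

The *gradient structure* consists of the single map $S\mapsto S-S^T$, and has $r=1$. Section 4 gives further examples. A structured field remains structured under any change of schedule, and all affine fields are structured. We write $\Lambda_{\mathfrak A}(\mu,\nu)$ for the infimum in Section 2.2 restricted to $\mathfrak A$-structured fields.

## 3 Main Results

We build a map $\mathrm{Id}+u$ by adding faint waves at finer and finer scales. Each addition forces every structured flow realizing the map to spend some energy, and eventually the energy runs out.

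We first close the class of structured flows under rapid switching. Fix an integer $K\ge1$. Let $\Xi=[0,K]$ carry Lebesgue measure $d\omega$. Let $\mathcal V$ be the set of $1$-Lipschitz maps $w:\mathbb R^d\to\mathbb R^d$ with $w(0)=0$, which is compact under locally uniform convergence.

**Definition.** A *relaxed flow of length $K$* is a Borel map $\omega\mapsto(t,\mathcal A,w)$ from $\Xi$ to $[0,K]\times\mathfrak A\times\mathcal V$ with two properties. First, $t$ preserves Lebesgue measure. Second, if $X$ solves

$$X_s(x)=x+\int_{\{t\le s\}}w(X_t(x))\,d\omega,\qquad s\in[0,K], \tag{2}$$

then for almost every $\omega$ the matrix $\mathcal A(\nabla w)$ is almost everywhere constant on $X_t(\Omega)$.

Equation (2) is the ODE driven by the conditional mean of $w$ given $t$. Write

$$F_s(x):=\nabla X_s(x),\qquad S(x,\omega):=(\nabla w)(X_t(x)),$$

and define the energy

$$\mathcal E:=\int_\Omega\int_\Xi\big(|S|^2-8\log\det F_t\big)\,d\omega\,dx .$$

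Since $|S|^2\le d$ and $|\log\det F_s|\le sd$,

$$|\mathcal E|\le5K^2d. \tag{3}$$

Although its range is only polynomial in $K$, the energy detects every oscillation of $S$.

**Theorem 1.** *Every sequence of relaxed flows of length $K$, indexed by $\lambda$, has a subsequence that converges almost everywhere on $\Xi$ to a relaxed flow, after each term is replaced by one with the same law. Along this subsequence $X_\lambda\to X$ locally uniformly, and*

$$\mathcal E_\lambda\ \ge\ \mathcal E+\frac12\int_\Omega\int_\Xi|S_\lambda-S|^2\,d\omega\,dx-o(1).$$

The proof is in Appendix A.2. The term $|S|^2$ alone does not suffice, because a flow can compress mass into regions where $\nabla w$ is small. The entropy term pays for this compression.

For $u\in C_c^\infty(\Omega^\circ;\mathbb R^d)$, let $\mathcal E_*(u)$ be the infimum of $\mathcal E$ over relaxed flows of length $K$ with $X_K=\mathrm{Id}+u$ on $\Omega$. It equals $+\infty$ if there are none.

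Given a finite list $\mathcal N$ of unit vectors, let $\mathcal I=\{1,\dots,d\}\times\mathcal N$. Assign distinct positive integers $p_i$ to the indices $i=(j,n)\in\mathcal I$. For $\delta>0$ and $\chi\in C_c^\infty(\Omega^\circ;[0,1])$, set

$$u_\lambda(x):=u(x)+\frac{\delta\chi(x)}{\sqrt{|\mathcal I|}}\sum_{i=(j,n)}\frac{\sqrt2\,\sin(\lambda p_i\,n\cdot x)}{\lambda p_i}\,e_j . \tag{4}$$

**Theorem 2.** *Let $\mathfrak A$ have at most $r$ degrees of freedom, and suppose one of the following holds:*

- *(a) $r\ge1$, $d\ge128K^2$, and $A=c_0d/(rK^2)$;*
- *(b) $\mathfrak A$ is the gradient structure, $d\ge128K^2$, and $A=c_0d^3/K^4$;*
- *(c) $r=0$, and $A>0$ is arbitrary.*

*Then there are a list $\mathcal N$ with $\operatorname{avg}n\otimes n=I/d$ and a number $\delta_0>0$ such that*

$$\liminf_{\lambda\to\infty}\mathcal E_*(u_\lambda)\ \ge\ \mathcal E_*(u)+A\,\delta^2\int_\Omega\chi^2$$

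*for all $u$ with $\|\nabla u\|\le1$, all $\chi$, and all $\delta\le\delta_0$.*

The proof is in Appendix A.3. Commutators among the waves are of second order, and are too expensive when $\delta$ is small. To first order, a flow can respond to a given wave in only $r$ directions at each instant, while (4) asks for all $d$. Anisotropic distortion can amplify some directions greatly, but we show that the amplification is only $O(\sqrt K)$ on a subspace of dimension $3d/4$. For gradients, the one available direction also turns at a controlled speed, which gives the stronger bound in (b).

Iterating Theorem 2 makes $\nabla u$ follow an isotropic matrix random walk. The walk accumulates quadratic variation of order $\varepsilon^2d$ before its operator norm reaches $\varepsilon$. Comparison with (3) yields our main result.

**Theorem 3.** *Let $0<\varepsilon\le1$, let $\mathfrak A$ have at most $r$ degrees of freedom, and suppose one of the following holds:*

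- *(a) $r\ge1$, $\varepsilon^2d\ge Cr$, and $L=c\,(\varepsilon^2d/r)^{1/4}$;*
- *(b) $\mathfrak A$ is the gradient structure, $\varepsilon^2d^3\ge C$, and $L=c\,\varepsilon^{1/3}\sqrt d$;*
- *(c) $r=0$, and $L>0$ is arbitrary.*

*Then there is a $C^\infty$ diffeomorphism $T$ of $\Omega$, equal to the identity near $\partial\Omega$, whose straight-line interpolation has $\Lambda\le\varepsilon$, while*

$$\inf\big\{\|T^v-T\|_{C^0(\Omega)}:\ v\text{ is }\mathfrak A\text{-structured},\ \Lambda[v]\le L\big\}>0 .$$

The proof is in Appendix A.4. When only the measures are prescribed, a flow may choose a different transport map. This freedom does not remove the gap.

**Theorem 4.** *Let $\mathfrak A,\varepsilon,L$ be as in Theorem 3. Let $\rho_0$ be a continuous positive probability density on $\Omega$, and let $\eta>0$. There are probability measures $\mu,\nu$ with $C^\infty$ positive densities on $\Omega$, that of $\mu$ being uniformly within $\eta$ of $\rho_0$, such that $\Lambda(\mu,\nu)\le\varepsilon$ and*

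$$\inf\big\{W_1(T^v_\sharp\mu,\nu):\ v\text{ is }\mathfrak A\text{-structured},\ \Lambda[v]\le L\big\}>0 .$$

*In particular, $\Lambda_{\mathfrak A}(\mu,\nu)\ge L$.*

The proof, in Appendix A.5, shows that a generic continuous density has no bi-Lipschitz symmetries. For such a source, the target determines the map.

We turn to upper bounds, which are much simpler. The first is a quantitative form of the coordinatewise factorization used by Teshima et al. (2020). The second uses auxiliary coordinates in the manner of Dupont et al. (2019).

**Theorem 5.** *Let $v$ be any velocity field.*

- *(a) For $1\le r\le d$ and $\eta>0$, the map $T^v$ is realized by a field $\tilde v$ that moves at most $r$ coordinates at each time, with $\Lambda[\tilde v]\le\lceil d/r\rceil\Lambda[v]+\eta$.*
- *(b) There is a gradient field $\tilde v$ on $\mathbb R^{2d}$ with $T^{\tilde v}(x,0)=(T^v(x),0)$ and $\Lambda[\tilde v]\le C(1+\Lambda[v])$.*

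**Corollary 6.** *Define the price of a structure as the supremum of $\Lambda_{\mathfrak A}(\mu,\nu)/\Lambda(\mu,\nu)$ over distinct smooth positive probability densities on $\Omega$. For $1\le r\le d$, every structure with at most $r$ degrees of freedom has price at least $c\sqrt{d/r}$, and some such structure has price at most $\lceil d/r\rceil$.*

Both statements are proved in Appendix A.6.

**Remark 7.** The proofs of Theorems 3 and 4 apply to all relaxed flows. They therefore cover finite sums $v=\sum_kv_k$ in which each $v_k(\cdot,t)$ satisfies some constraint from $\mathfrak A$, provided $\Lambda[v]$ is replaced by $\sup_t\sum_k\operatorname{Lip}(v_k(\cdot,t))$. Such a sum is a mixture of structured fields, with weights proportional to their Lipschitz constants.

## 4 Examples

### 4.1 Gradient fields

If $H=\nabla T-I$ is symmetric, the interpolation of $T$ with schedule $\tau$ has velocity Jacobian $\dot\tau H(I+\tau H)^{-1}$, which is also symmetric. The gradient structure therefore contains every scheduled Wasserstein geodesic with Lipschitz velocity. It also contains concatenations of such geodesics, and fields of the form "affine map plus a multiple of a score."

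Take $\varepsilon=1$ in Theorem 4. For the resulting pair, an unstructured flow has Grönwall factor at most $e$. Every flow just listed has Grönwall factor at least $\exp(c\sqrt d)$.

### 4.2 Matrix schedules, Hamiltonian fields and triangular fields

For $\|M\|=1$, let $\mathcal A_M(S)=SM^T-MS^T$. If $M\xi\ne0$, the kernel in (1) is the line through $M\xi$, so $r=1$. This structure contains all fields $M_t\nabla\phi_t+(\text{affine})$, with no restriction on the conditioning of $M_t$ or its variation in time.

Hamiltonian fields have this form. The structure also contains the matrix-valued schedules $x+\Theta(t)(T(x)-x)$ of Tsimpos et al. (2025) when $\Theta$ and $\nabla T$ are symmetric. Indeed, the velocity Jacobian is then $\dot\Theta$ times the symmetric matrix $H(I+\Theta H)^{-1}$.

For a unit vector $z$, let $\mathcal A_z(S)=(I-z\otimes z)S(z\otimes z)$, which vanishes when $z$ is an eigenvector of $S$. If $\xi\cdot z\neq0$, the kernel in (1) is the line through $z$. This covers every field whose Jacobian is triangular in some time-dependent basis, including interpolations of Knothe–Rosenblatt maps.

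The union of these two families is compact and has $r=1$. A single pair of densities with $\Lambda(\mu,\nu)\le1$ therefore forces $\Lambda\ge cd^{1/4}$ on every flow that switches among them.

### 4.3 Coupling flows and shallow networks

A coupling field fixes some coordinates. It moves each remaining coordinate according to its own value and the fixed ones. If at least two coordinates are active, its Jacobian has two constant orthogonal eigenvectors $z,z'$, and so it is annihilated by $\mathcal A_z+\mathcal A_{z'}$. These maps form a structure with $r=0$.

The maps $S\mapsto S(z\otimes z)$ also have $r=0$. They describe fields that are constant in some direction, such as shears and ridge fields $a\,h(b\cdot x+b_0)$.

By case (c), no bound on $\Lambda$ suffices for these flows to approximate all pairs with $\Lambda(\mu,\nu)\le\varepsilon$. By Remark 7, the same holds for networks $\sum_ka_kh(b_k\cdot x+b_{0,k})$ of arbitrary width, with $h$ Lipschitz and cost $\sum_k|a_k||b_k|$.

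## 5 Discussion

Optimizing schedules and paths within a structured family cannot, in general, approach the best Lipschitz constant. A dimension-free guarantee needs a number of degrees of freedom proportional to $d$, or a change of setting such as auxiliary coordinates.

Our results have three limitations. First, the examples are obtained by compactness. We have no bound on their higher derivatives, or on the accuracy at which the obstruction appears. Second, the exponents may not be sharp. In particular, we do not know whether gradient fields can realize every Lipschitz flow map at finite cost in a fixed dimension. Third, the source in Theorem 4 can be arbitrarily close to uniform, but the argument does not cover an exactly uniform or Gaussian source. Those measures have large symmetry groups, which a structured flow might exploit.

## References

- A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. IHP Anal. Non Linéaire*, 2009.
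- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- J. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.*, 1977.
- C. Ballantine. Products of positive definite matrices III. *J. Algebra*, 1968.
- J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 2000.
- D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *GAFA*, 1998.
- Y. Chen, E. Vanden-Eijnden and J. Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629, 2025.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.
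- E. Dupont, A. Doucet and Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.
- M. Dymond and V. Kaluža. Highly irregular separated nets. *Israel J. Math.*, 2023; arXiv:1903.05923.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.
- Z. Kong and K. Chaudhuri. The expressive power of a class of normalizing flow models. *AISTATS*, 2020.
- C. McMullen. Lipschitz maps and nets in Euclidean space. *GAFA*, 1998.
- A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
- L. Tartar. Compensated compactness and applications to partial differential equations. *Heriot-Watt Symposium IV*, 1979.
- T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.
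- P. Tsimpos, Z. Ren, J. Zech and Y. Marzouk. Optimal scheduling of dynamic transport. *COLT*, 2025; arXiv:2504.14425.
- J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.
- J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

## Appendix A. Proofs of main results

### A.1 Preliminary results

We use four known facts.

- **(F1)** If uniformly Lipschitz maps $\Omega\to\mathbb R^m$ converge uniformly, the minors of their Jacobians converge weakly-$*$ to those of the limit (see Ball, 1977).
- **(F2)** A $d\times d$ matrix $Z$ of independent standard Gaussians satisfies $\mathbb E\|Z\|\le2\sqrt d$ (see Davidson and Szarek, 2001).
- **(F3)** For every $a\in(0,1)$ there is a continuous $g:\Omega\to[1-a,1+a]$ that is not almost everywhere equal to $|\det\nabla h|$ for any bi-Lipschitz $h:\Omega\to\mathbb R^d$ (Burago and Kleiner, 1998; for all $d\ge2$, see Dymond and Kaluža, 2023, Theorem 1.7 of the arXiv version).
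- **(F4)** Let $E\subset\mathbb R^m$ be closed, and let $f:E\to\mathbb R$ and $g:E\to\mathbb R^m$ satisfy, for all $x,y\in E$,
$$f(y)\le f(x)+\tfrac12(g(x)+g(y))\cdot(y-x)+\tfrac M4|y-x|^2-\tfrac1{4M}|g(y)-g(x)|^2 .$$
Then some $\phi\in C^1(\mathbb R^m)$ has $\phi=f$ and $\nabla\phi=g$ on $E$, with $\operatorname{Lip}(\nabla\phi)\le M$ (Wells, 1973).

In a relaxed flow each $X_s$ is bi-Lipschitz, so the chain rule applies to $w\circ X_t$ almost everywhere. Differentiating (2) in $x$ gives a version of $F$ satisfying, for almost every $x$ and all $s$,

$$F_s=I+\int_{\{t\le s\}}SF_t\,d\omega . \tag{5}$$

Thus $\dot F_s=\bar S_sF_s$, where $\bar S_s$ is the conditional mean of $S$ given $t=s$. Since $\|\bar S_s\|\le1$, we have $|\log\det F_s|\le sd$ and

$$F_0=I,\qquad\|F_sF_{s'}^{-1}\|\le e^{|s-s'|}\quad\text{for all }s,s'. \tag{6}$$

Given $\sigma\in(0,1]$, let $\Pi(\mathcal A,\xi)$ be the orthogonal projection onto the span of the right singular vectors of $\beta\mapsto\mathcal A(\beta\otimes\xi)$ with singular value below $\sigma$. Then

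$$|\beta-\Pi(\mathcal A,\xi)\beta|\le\sigma^{-1}|\mathcal A(\beta\otimes\xi)|. \tag{7}$$

**Lemma 8.** *For every $\theta>0$ there are $\sigma\in(0,1]$ and a finite list $\mathcal N$ of unit vectors with the following properties.*

1. *$\operatorname{avg}n\otimes n=I/d$.*
2. *For each orthogonal projection $P$ of rank $k\ge1$, the fraction of $n$ with $|Pn|^2<k/(2d)$ is at most $8/k$.*
3. *For each $\mathcal A\in\mathfrak A$ and each $F$ with $\|F^{\pm1}\|\le e^K$,*
$$\operatorname{avg}\operatorname{rank}\Pi\big(\mathcal A,F^{-T}n/|F^{-T}n|\big)\le r+\theta .$$

**Proof.** We take $\mathcal N$ to be a union of rotated copies of $\{\pm d^{-1/2}\}^d$. Each copy satisfies (1). On each copy, $d|Pn|^2$ has mean $k$ and variance at most $2k$, so Chebyshev's inequality gives (2).

For (3), assume $r<d$. Let $f(\mathcal A,F,n)$ be the $(d-r)$-th largest singular value of $\beta\mapsto\mathcal A(\beta\otimes\xi)$, where $\xi=F^{-T}n/|F^{-T}n|$. This function is continuous on a compact set. For fixed $(\mathcal A,F)$ it vanishes only on a null subset of the sphere.

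The continuous functions $g_\sigma=\min\{1,(2-f/\sigma)_+\}$ decrease to $\mathbf 1_{\{f=0\}}$ as $\sigma\downarrow0$. By Dini's theorem, for some $\sigma$ the spherical average of $g_\sigma$ is at most $\theta/(2d)$ for every $(\mathcal A,F)$.

Choose rotations that equidistribute with respect to Haar measure. By equicontinuity, sufficiently many of them give $\operatorname{avg}g_\sigma\le\theta/d$ for every $(\mathcal A,F)$. Finally, $\operatorname{rank}\Pi\le r+d\,g_\sigma$. ∎

For a relaxed flow and a point $x$ where (6) holds, define functions of $\omega$ by

$$\xi_n:=\frac{F_t^{-T}n}{|F_t^{-T}n|},\qquad B_n:=\frac{F_t^{-1}\,\Pi(\mathcal A,\xi_n)}{|F_t^{-T}n|}.$$

**Lemma 9.** *There are orthogonal projections $(P_n)_{n\in\mathcal N}$, independent of $\omega$, with*

$$\operatorname{avg}\operatorname{tr}P_n\ge\frac d4,\qquad\operatorname{avg}\int_\Xi|P_nB_n|^2\,d\omega\le b .$$

*In cases (a) and (b) of Theorem 2, with $\theta=1$, one may take $b=1800\,rK^2$ and $b=720^2K^4/d^2$ respectively. In case (c), one may take $b=\theta Ke^{4K}$.*

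**Proof.** In case (c), take $P_n=I$ and use $|B_n|^2\le e^{4K}\operatorname{rank}\Pi$.

In the other cases, put $k=\lfloor d/(4K)\rfloor$, so that $k\ge d/(8K)\ge16K$. Let $G_s=F_s^{-1}F_s^{-T}$. For $\ell=0,\dots,K-1$, let $V_\ell$ be spanned by the top $k$ eigenvectors of $G_\ell$, and let $g_\ell$ be its $k$-th largest eigenvalue.

Call $n$ *good* if its projection onto every $V_\ell$ has squared norm at least $k/(2d)$. By Lemma 8, the fraction that is not good is at most $8K/k\le1/2$. For those $n$, set $P_n=0$.

For good $n$ we have $|F_\ell^{-T}n|^2\ge g_\ell/(16K)$. If an orthogonal projection $P$ annihilates every $V_\ell$, then $\|PF_\ell^{-1}\|^2=\|PG_\ell P\|\le g_\ell$. Applying (6) on $[\ell,\ell+1]$ gives

$$\frac{\|PF_s^{-1}\|}{|F_s^{-T}n|}\le4e^2\sqrt K\le30\sqrt K\qquad\text{for all }s\in[0,K]. \tag{8}$$

In case (a), let $P_n$ project onto $(\sum_\ell V_\ell)^\perp$, which has dimension at least $3d/4$. By (8), $|P_nB_n|^2\le900K\operatorname{rank}\Pi$. Average over $n$, using $r+1\le2r$, and integrate over $\Xi$.

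In case (b), the singular values of $\beta\mapsto\beta\otimes\xi-\xi\otimes\beta$ are $0$ and $\sqrt2$. Hence $\Pi=\xi_n\otimes\xi_n$, and

$$|P_nB_n|=\frac{|P_nG_tn|}{|F_t^{-T}n|^2}.$$

Let $P_n$ project onto the orthogonal complement of all the $V_\ell$ and all the vectors $G_sn$ with $s\in k^{-1}\mathbb Z\cap[0,K)$. Its rank is at least $d-2Kk\ge d/2$.

Given $t$, choose such an $s$ with $|t-s|\le1/k$, and put $U=F_tF_s^{-1}$. Then

$$P_nG_tn=P_n(G_t-G_s)n=P_nF_t^{-1}(I-UU^T)F_t^{-T}n .$$

By (6), $\|I-UU^T\|\le e^{2/k}-1\le3/k$. Therefore (8) gives $|P_nB_n|\le90\sqrt K/k\le720K^{3/2}/d$. Square and integrate. ∎

### A.2 Proof of Theorem 1

**Compactness.** The space $[0,K]\times\mathfrak A\times\mathcal V$ is compact and metrizable. By Prokhorov's and Skorokhod's theorems, we may pass to a subsequence and assume that $(t_\lambda,\mathcal A_\lambda,w_\lambda)\to(t,\mathcal A,w)$ almost everywhere. This does not change $X_\lambda$ or $\mathcal E_\lambda$, which depend only on the law. The limit $t$ preserves Lebesgue measure.

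The maps $X_\lambda$ and their spatial inverses fix $0$ and are uniformly Lipschitz on bounded sets. By dominated convergence, every subsequential limit of $X_\lambda$ solves (2). Uniqueness gives locally uniform convergence of the maps, and hence of their inverses.

Fix an $\omega$ at which the triples converge and satisfy their constraints. Write $Y_\lambda=X_{\lambda,t_\lambda}$ and $Y=X_t$. Each compact subset of $Y(\Omega^\circ)$ lies in $Y_\lambda(\Omega)$ for large $\lambda$. The matrices $\mathcal A_\lambda(\nabla w_\lambda)$ are bounded, are constant on $Y_\lambda(\Omega)$, and converge to $\mathcal A(\nabla w)$ in distributions. Thus $\mathcal A(\nabla w)$ is constant on $Y(\Omega^\circ)$, and the limit is a relaxed flow.

**The energy inequality.** With $\omega$ still fixed, put $\Delta=S_\lambda-S$ and

$$Z_\lambda:=\det\big(I-\tfrac14S^T\Delta\big)\frac{\det\nabla Y_\lambda}{\det\nabla Y}
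=\frac{\det\big[(I+\frac14S^TS)\nabla Y_\lambda-\frac14S^T\nabla(w_\lambda\circ Y_\lambda)\big]}{\det\nabla Y}.$$

By the Cauchy–Binet formula, $Z_\lambda$ is a linear combination of the $d\times d$ minors of the Jacobian of $(Y_\lambda,w_\lambda\circ Y_\lambda)$. The coefficients are bounded functions of $x$ that do not depend on $\lambda$. So (F1) gives $Z_\lambda\rightharpoonup1$.

If $\|B\|\le1/2$, then $|\operatorname{tr}B^m|\le2^{2-m}|B|^2$ for $m\ge2$. The logarithmic series therefore gives

$$\log\det(I+B)\ge\operatorname{tr}B-|B|^2 .$$

Apply this to $B=-\frac14S^T\Delta$, which satisfies $\|B\|\le1/2$ and $|B|\le|\Delta|/4$. We obtain

$$Z_\lambda-1\ \ge\ \log Z_\lambda\ \ge\ \log\frac{\det\nabla Y_\lambda}{\det\nabla Y}-\frac14\langle S,\Delta\rangle-\frac{|\Delta|^2}{16}.$$

Since $|S_\lambda|^2-|S|^2=2\langle S,\Delta\rangle+|\Delta|^2$, it follows that

$$\big(|S_\lambda|^2-8\log\det\nabla Y_\lambda\big)-\big(|S|^2-8\log\det\nabla Y\big)\ \ge\ \tfrac12|\Delta|^2-8(Z_\lambda-1).$$

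Integrate over $\Omega\times\Xi$. The integral of the last term tends to zero, by weak convergence in $x$ and dominated convergence in $\omega$. ∎

### A.3 Proof of Theorem 2

Take $\mathcal N,\sigma,b$ from Lemmas 8 and 9. We prove the theorem with $A=d/(512b)$. This gives (a) and (b), and gives (c) when $\theta$ is chosen small enough.

In this proof, $C_*$ and the constants in $O(\cdot)$ may depend on $d,K,\mathfrak A,\mathcal N,\sigma$. They do not depend on $u,\chi,\delta,\lambda$ or $x$. Terms written $o(1)$ tend to zero as $\lambda\to\infty$, uniformly in $x$.

Assume the lower limit is finite. Pass to a subsequence attaining it, and choose relaxed flows realizing $\mathrm{Id}+u_\lambda$ with $\mathcal E_\lambda=\mathcal E_*(u_\lambda)+o(1)$. Apply Theorem 1. The limit flow realizes $\mathrm{Id}+u$.

Put $\Delta_\lambda=S_\lambda-S$ and $\psi_{i,\lambda}(x)=\sqrt2\cos(\lambda p_i\,n\cdot x)$. The frequency vectors have distinct lengths, so

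$$\psi_{i,\lambda}\rightharpoonup0,\qquad\psi_{i,\lambda}\psi_{i',\lambda}\rightharpoonup\mathbf 1_{\{i=i'\}}. \tag{9}$$

Moreover,

$$\nabla u_\lambda=\nabla u+\frac{\delta\chi}{\sqrt{|\mathcal I|}}\sum_{i=(j,n)}\psi_{i,\lambda}\,e_j\otimes n+o(1). \tag{10}$$

Along a further subsequence,

$$\int_\Xi|\Delta_\lambda|^2d\omega\rightharpoonup D\quad\text{on }\Omega,\qquad\psi_{i,\lambda}\Delta_\lambda\rightharpoonup H_i\quad\text{on }\Omega\times\Xi .$$

By Theorem 1, it suffices to prove that $D\ge2A\delta^2\chi^2$ almost everywhere. Each pointwise inequality for weak limits below follows by testing against nonnegative functions of $x$.

**Step 1: Bessel's inequality.** Expanding $|\Delta_\lambda-\sum_i\psi_{i,\lambda}H_i|^2\ge0$ and using (9) gives

$$\sum_i\int_\Xi|H_i|^2d\omega\le D. \tag{11}$$

**Step 2: the endpoint.** We have $t_\lambda\to t$ in measure, and $F_{\lambda,s}$ is uniformly Lipschitz in $s$. Replacing $t_\lambda$ by $t$ in equation (5) for $F_\lambda$ therefore causes an error $o(1)$, uniformly in $s$. Variation of constants gives

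$$F_s^{-1}(F_{\lambda,s}-F_s)=\int_{\{t\le s\}}F_t^{-1}\Delta_\lambda F_{\lambda,t}\,d\omega+o(1).$$

In particular,

$$\sup_s|F_{\lambda,s}-F_s|\le C_*\int_\Xi|\Delta_\lambda|\,d\omega+o(1). \tag{12}$$

Substituting (12) into the preceding identity at $s=K$ yields

$$F_K^{-1}(\nabla u_\lambda-\nabla u)=\int_\Xi F_t^{-1}\Delta_\lambda F_t\,d\omega+O\Big(\int_\Xi|\Delta_\lambda|^2d\omega\Big)+o(1).$$

Multiply by $\psi_{i,\lambda}$, pass to the limit using (9) and (10), and apply both sides to $n$. For $i=(j,n)$, this gives

$$\frac{\delta\chi}{\sqrt{|\mathcal I|}}F_K^{-1}e_j=\int_\Xi F_t^{-1}H_iF_tn\,d\omega+O(D). \tag{13}$$

**Step 3: the form of $H_i$.** Let $z\perp n$ be a unit vector. If $g_\lambda\to g$ uniformly with bounded Lipschitz constants, then

$$\psi_{i,\lambda}\,\partial_z(g_\lambda-g)=\partial_z\big(\psi_{i,\lambda}(g_\lambda-g)\big)\rightharpoonup0 .$$

For each $\omega$, this applies to the maps $Y_\lambda$ and $w_\lambda\circ Y_\lambda$ of Appendix A.2. Now use the identity

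$$\nabla(w_\lambda\circ Y_\lambda-w\circ Y)=\Delta_\lambda F_t+S\,\nabla(Y_\lambda-Y)+\Delta_\lambda\nabla(Y_\lambda-Y).$$

Apply it to $z$, multiply by $\psi_{i,\lambda}$, and pass to the limit on $\Omega\times\Xi$. The left side and the middle term on the right disappear. Bounding the last term by (12), we get

$$\int_\Xi|H_iF_tz|\,d\omega\le C_*D .$$

The matrix $F_t$ maps $n^\perp$ onto $\xi_n^\perp$, and $\|F_t^{-1}\|\le e^K$. With $\beta_i:=H_i\xi_n$, it follows that

$$\int_\Xi|H_i-\beta_i\otimes\xi_n|\,d\omega\le C_*D. \tag{14}$$

For almost every $\omega$, the matrices $\mathcal A_\lambda(S_\lambda)$ and $\mathcal A(S)$ are bounded and independent of $x$. Since $\mathcal A_\lambda\to\mathcal A$ and $\psi_{i,\lambda}\rightharpoonup0$, we obtain $\mathcal A(H_i)=0$. Hence (7) and (14) imply

$$\int_\Xi|\beta_i-\Pi(\mathcal A,\xi_n)\beta_i|\,d\omega\le C_*D .$$

Finally, $\xi_n\cdot F_tn=1/|F_t^{-T}n|$. Thus (13) becomes

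$$\frac{\delta\chi}{\sqrt{|\mathcal I|}}F_K^{-1}e_j=\int_\Xi B_n\beta_i\,d\omega+O(D). \tag{15}$$

**Step 4: conclusion.** Fix $x$ where (6), (11) and (15) hold, and take the projections $P_n$ of Lemma 9. Take the inner product of (15) with $P_nF_K^Te_j$, and sum over $(j,n)$. The left side is

$$\frac{\delta\chi}{\sqrt{d|\mathcal N|}}\sum_n\operatorname{tr}P_n\ \ge\ \frac{\delta\chi}{4}\sqrt{d|\mathcal N|}.$$

Since $\|F_K\|=\|I+\nabla u\|\le2$, the Cauchy–Schwarz inequality and (11) bound the right side by

$$2\Big(\sum_n\int_\Xi|P_nB_n|^2\Big)^{1/2}\Big(\sum_i\int_\Xi|\beta_i|^2\Big)^{1/2}+C_*D\ \le\ 2\sqrt{|\mathcal N|\,bD}+C_*D .$$

Therefore

$$\tfrac18\sqrt d\,\delta\chi\le\sqrt{bD}+C_*D .$$

Suppose $D<2A\delta^2\chi^2=d\delta^2\chi^2/(256b)$. Then the first term on the right is less than $\frac1{16}\sqrt d\,\delta\chi$. The second is at most this quantity if $\delta\le\delta_0:=\sqrt d/(32AC_*)$. This is a contradiction. ∎

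### A.4 Proof of Theorem 3

Put $K=\lceil L\rceil$, and take $A$ from Theorem 2. In cases (a) and (b), choose $c$ small and $C=c^{-6}$. Then $L\ge1$ and $K\le2L$, so that $d\ge128K^2$ and

$$A\varepsilon^2>5760K^2. \tag{16}$$

In case (c), choose $A$ to satisfy (16). Let $a=\varepsilon/2$. We construct $u$ with $\|\nabla u\|\le a$ and $\mathcal E_*(u)=\infty$.

**Step 1: a smoothed operator norm.** With $Z$ as in (F2), let $R_s(M)=\mathbb E\|M+sZ\|$. For $s>0$ this function is smooth, with bounded derivatives of every positive order. It satisfies

$$s\operatorname{tr}\nabla^2R_s=\partial_sR_s\le\mathbb E\|Z\|\le2\sqrt d .$$

Set $R=R_s$ with $s=a/(8\sqrt d)$. Together with Jensen's inequality, this gives

$$R(M)\ge\|M\|,\qquad R(0)\le a/4,\qquad\operatorname{tr}\nabla^2R\le16d/a .$$

Isotropy of $\mathcal N$ implies that

$$\operatorname{avg}_{(j,n)}\nabla^2R[e_j\otimes n,e_j\otimes n]=d^{-2}\operatorname{tr}\nabla^2R .$$

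By Taylor's formula, (9) and (10),

$$\limsup_{\lambda\to\infty}\int_\Omega R(\nabla u_\lambda)\le\int_\Omega R(\nabla u)+\Big(\frac8{ad}+C'\delta\Big)\delta^2\int_\Omega\chi^2, \tag{17}$$

where $C'$ depends only on $a,d,\mathcal N$. Fix $\delta\le\delta_0$ with $C'\delta<1/(ad)$ and $\delta\sqrt{2|\mathcal I|}<a/2$. Put $q=\delta^2/8$.

**Step 2: iteration.** Suppose that $\mathcal E_*(u)<\infty$ whenever $\|\nabla u\|\le a$. Starting from $u^0=0$, we construct $u^m\in C_c^\infty(\Omega^\circ;\mathbb R^d)$ with

$$\|\nabla u^m\|\le a,\qquad\int_\Omega R(\nabla u^m)\le\frac a4+\frac{9mq}{ad},\qquad\mathcal E_*(u^m)\ge\mathcal E_*(0)+\frac{Amq}2 .$$

If $mq\le a^2d/72$, the middle bound is at most $3a/8$. By Markov's inequality, the open set $\{\|\nabla u^m\|<a/2\}\cap\Omega^\circ$ has measure at least $1/4$. Choose $\chi$ compactly supported in this set with $\int\chi^2=1/8$.

Let $u^{m+1}=(u^m)_\lambda$. For large $\lambda$, the three bounds for $m+1$ follow from (10), (17) and Theorem 2, respectively.

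We thus reach an index with $mq>a^2d/72$. At that index, (16) gives

$$\mathcal E_*(u^m)-\mathcal E_*(0)>A\varepsilon^2d/576>10K^2d ,$$

contradicting (3). So some $u$ with $\|\nabla u\|\le a$ has $\mathcal E_*(u)=\infty$.

**Step 3: conclusion.** Extend $u$ by zero and let $T=\mathrm{Id}+u$. This is a smooth diffeomorphism of $\mathbb R^d$ preserving $\Omega$. Its straight-line velocity $u\circ(\mathrm{Id}+tu)^{-1}$ has Lipschitz constant at most $a/(1-a)\le\varepsilon$. By construction,

$$\text{no relaxed flow of length }K\text{ has }X_K=T\text{ on }\Omega. \tag{18}$$

Now let $v$ be structured, with $\Lambda[v]\le K$ and flow $X^v$. Define $t(\omega)=\omega$, $\mathcal A=\mathcal A_s$ and

$$w(y)=\frac{v(y+X^v_s(0),s)-v(X^v_s(0),s)}K,\qquad s=\omega/K .$$

This is a relaxed flow of length $K$ with endpoint $T^v-T^v(0)$.

Suppose a sequence of such maps $T^v$ converged to $T$ uniformly on $\Omega$. Then $T^v(0)\to T(0)=0$, and Theorem 1 would produce a relaxed flow contradicting (18). ∎

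### A.5 Proof of Theorem 4

Call a continuous positive function $\rho$ on $\Omega$ *rigid* if the identity is the only bi-Lipschitz bijection of $\Omega$ that preserves $\rho\,dx$.

**Lemma 10.** *Rigid functions are residual among the continuous positive functions on $\Omega$.*

**Proof.** For an integer $M\ge1$ and an open ball $B\subset\Omega^\circ$ with rational center and radius, let $\mathcal F_{M,B}$ be the set of $\rho$ preserved by some $M$-bi-Lipschitz bijection $f$ with $f(B)\cap B=\emptyset$. These countably many sets contain all non-rigid functions. They are closed by the Arzelà–Ascoli theorem. It remains to show that they have empty interior.

Suppose $\rho$ is an interior point of $\mathcal F_{M,B}$, and let $x_0$ be the center of $B$. Take $g$ from (F3) with $a$ small. Extend it continuously to $\mathbb R^d$, with the same bounds and with value $1$ outside a bounded set. For small $s$, the function

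$$\rho_s(x)=\rho(x)\,g\big((x-x_0)/s\big)$$

belongs to $\mathcal F_{M,B}$ and agrees with $\rho$ outside $B$. The corresponding map $f_s$ therefore satisfies $|\det\nabla f_s|=\rho_s/(\rho\circ f_s)$ almost everywhere on $B$.

Along a sequence $s\to0$, the points $f_s(x_0)$ converge to some $y_0$. Along a further subsequence, the rescaled maps

$$y\longmapsto\frac{f_s(x_0+sy)-f_s(x_0)}s,\qquad y\in\Omega,$$

have a common orientation and converge uniformly to a bi-Lipschitz map $h$. By (F1), $|\det\nabla h|=g\,\rho(x_0)/\rho(y_0)$. A scalar multiple of $h$ contradicts (F3). ∎

Take $T$ and $K$ from Appendix A.4. Rigidity is unaffected by normalization, so by Baire's theorem there is a rigid probability density $\rho$ within $\eta/2$ of $\rho_0$. Choose probability measures $\mu_N$ with smooth positive densities that are within $\eta/2$ of $\rho$ and converge uniformly to it.

Put $\nu_N=T_\sharp\mu_N$. These measures also have smooth positive densities, and $\Lambda(\mu_N,\nu_N)\le\varepsilon$.

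Suppose no pair $(\mu_N,\nu_N)$ satisfies the theorem. Then there are structured fields $v_N$ with $\Lambda[v_N]\le K$ and $W_1(T^{v_N}_\sharp\mu_N,\nu_N)\le1/N$. The maps $T^{v_N}$ are $e^K$-Lipschitz, so the points $T^{v_N}(0)$ are bounded.

By Theorem 1, a subsequence of $T^{v_N}$ converges uniformly on $\Omega$ to $Y=X_K+y_0$, where $X$ comes from a relaxed flow and $y_0\in\mathbb R^d$. The limit satisfies $Y_\sharp(\rho\,dx)=T_\sharp(\rho\,dx)$.

Comparing supports shows that $T^{-1}\circ Y$ is a bi-Lipschitz bijection of $\Omega$. It preserves $\rho\,dx$, so $Y=T$ by rigidity. Evaluating at $0$ gives $y_0=0$, which contradicts (18). ∎

### A.6 Proof of Theorem 5 and Corollary 6

Flows run in succession can be rescaled to total time one, with $\Lambda$ at most the sum of their individual bounds. Splitting $[0,1]$ into $N$ equal intervals writes $T^v$ as a composition of $N$ maps $\mathrm{Id}+u$, each with

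$$\operatorname{Lip}(u)\le a_N:=e^{\Lambda[v]/N}-1 .$$

**Part (a).** Take $N$ large, and divide the coordinates into $\lceil d/r\rceil$ blocks of size at most $r$. Realize each factor along the path $\mathrm{Id}+\Theta(s)u$, where the diagonal matrix $\Theta(s)$ raises one block at a time from $0$ to $1$ at unit speed.

The velocity $\dot\Theta\,u\circ(\mathrm{Id}+\Theta u)^{-1}$ moves one block, and its Lipschitz constant is at most $a_N/(1-a_N)$. The total bound is $\lceil d/r\rceil Na_N/(1-a_N)$, which tends to $\lceil d/r\rceil\Lambda[v]$.

**Part (b).** Choose $N\le1+4\Lambda[v]$ with $a_N\le1/3$.

Let $h:\mathbb R^d\to\mathbb R^d$ be $\frac12$-Lipschitz. Apply (F4) on $\mathbb R^d\times\{0\}$, with $f=0$, $g=(0,h)$ and $M=1/2$. The resulting map $\mathrm{Id}+\nabla\phi$ sends $(x,0)$ to $(x,h(x))$. Its straight-line velocity has symmetric Jacobian and is $1$-Lipschitz. By time reversal, its inverse is also the flow of a $1$-Lipschitz gradient field.

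Now realize each factor $\mathrm{Id}+u$ in three moves:

$$(x,0)\ \mapsto\ (x,u(x))\ \mapsto\ (x+u(x),u(x))\ \mapsto\ (x+u(x),0).$$

The first uses $h=u$. The third is the inverse of the construction for $h=u\circ(\mathrm{Id}+u)^{-1}$, which is $\frac12$-Lipschitz.

The second applies $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ to each of $d$ coordinate pairs. Like every real matrix of positive determinant, this matrix is a finite product of symmetric positive definite matrices (Ballantine, 1968). Each is the exponential of a symmetric matrix, so this move is a gradient flow whose cost is an absolute constant. The total cost is $O(N)$. ∎

**Proof of Corollary 6.** If $d\ge Cr$, apply Theorem 4 in case (a) with $\varepsilon^2=Cr/d$. Then $L$ is an absolute constant, and $L/\varepsilon$ is of order $\sqrt{d/r}$. If $d<Cr$, use that the price is at least $1$, decreasing $c$ if necessary.

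For the upper bound, take the maps $S\mapsto(I-P)S$, where $P$ ranges over the coordinate projections of rank $r$. They form a structure with $r$ degrees of freedom that contains the fields of Theorem 5(a). ∎
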